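# The Average Delay Bounds the Delay Tail in Finite-Buffer Max–Min Feedback Networks with Bernoulli Arrivals and NBU Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive services need guarantees on jitter and deadline violations, which are hard to compute when finite buffers couple transmission to computation. We show that, in a large class of coupled systems, averages control both. We assume slotted time, Bernoulli arrivals that are rejected when there is no room, independent service times, and servers that resume as soon as they are unblocked. For a tandem line with new-better-than-used (NBU) service times, we prove that the end-to-end delay is NBU, for any number of stages, any finite buffers and any load. Hence the jitter is at most the average delay $D_{ave}$, and a deadline $d$ is violated with probability at most $e^{1-d/D_{ave}}$. The same tail bound, with $D_{ave}$ replaced by $(1+e)D_{ave}$, holds for the in-order completion delay of every finite-capacity NBU network whose feedback is expressed by maxima and minima. For arbitrary phase-type service times we prove a two-sided exponential bound in terms of two other averages. In contrast, if a blocked server waits for a timer, Markov's inequality can be tight up to a constant, even with two stages.

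## I. Introduction

Edge computing is expected to carry services, such as industrial control and augmented reality, whose requirements concern the whole delay distribution. An operator must limit the average delay, the jitter and the probability of missing a deadline. The average is easy to obtain, since Little's law gives it from buffer occupancy and throughput. A violation probability of $10^{-9}$ is much harder to measure or compute.

Finite buffers add to the difficulty. A full computation buffer stops the transmitter, and a full transmission buffer rejects new tasks. Cao, Feng, Ge and Lu [1] drew attention to this feedback and computed the delay distribution of a two-stage model numerically. The state space of such a model grows exponentially with the number of stages. Their work raises a general question: how much does the average delay of a coupled system say about its other delay characteristics?

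We answer this question for slotted systems with Bernoulli arrivals and independent service times. Let $D$ be the steady-state delay of an admitted task, with mean $D_{ave}$ and standard deviation (jitter) $D_{sd}$, and let $W_d=P\{D>d\}$. A nonnegative integer random variable $S$ is *new better than used* (NBU) if

$$P\{S>a+b\}\le P\{S>a\}\,P\{S>b\},\qquad a,b=0,1,2,\dots$$

Deterministic and geometric times are NBU. So are Erlang times, Rayleigh times and Weibull times of shape at least one, when rounded up to whole slots. Our first three results assume that a blocked server resumes immediately when it is unblocked.

1. **Tandem lines.** With NBU service times, the delay of every finite-buffer tandem line is NBU. Consequently $D_{sd}\le D_{ave}$, $W_d\le e^{1-d/D_{ave}}$ and $W_{kd}\le W_d^k$ (Propositions 1 and 2).
2. **Arbitrary max–min feedback.** With NBU service times, the in-order completion delay of every finite-capacity max–min network satisfies $W_d\le \exp(1-d/((1+e)D_{ave}))$. This class includes nested windows, fork-join processing and server pools (Proposition 3).
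3. **On-time delivery.** In the same networks, with arbitrary phase-type service times, $|D-D_{ave}|$ has an exponential tail. Its scale is set by the average fluctuation of the schedule and by the largest mean residual service or interarrival time (Proposition 4).
4. **Pause timers.** If a blocked transmitter waits for a timer, as in [1], these tail bounds fail for every choice of constants. The counterexample has two stages and a computation buffer of size one (Proposition 5).

The constants in the first three results do not depend on the topology, the buffer sizes or the load, and overload is allowed.

Section II reviews earlier work and Section III defines the model. Section IV proves the bounds, and Section V shows how far they can be improved. Sections VI and VII discuss their use and list open questions.

## II. Related work

For finite-buffer tandem queues, the closest results are computational. Cao *et al.* [1] obtained the delay distribution of a two-stage system with Markovian arrivals, phase-type service and pause timers. Chen *et al.* [2] gave error bounds for stationary performance measures of two-node queues with finite buffers. These methods evaluate a given system, but give no relation between mean and tail that is uniform over systems.

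More is known when no task is rejected. Baccelli and Foss [3] studied moments and subexponential tails of monotone-separable networks, and Lelarge [4] studied their exponential decay rates. Ciucu and Mehri [5] derived non-asymptotic tail bounds for tandem queues without blocking. Shekaramiz *et al.* [6] extended the stochastic network calculus to window flow control, and noted that nested feedback is not covered.

In the queueing networks of [3]–[6], the input is exogenous and the delay is monotone in the service. With rejection, the admission time itself depends on earlier service times. The delay is then a difference of two increasing functions, and in general is neither monotone nor convex. To our knowledge, neither the NBU property nor a universal exponential tail bound in terms of the mean was known in this setting.

Our proofs adapt several classical ideas. The backward construction is due to Loynes [7]. The consequences of the NBU property are standard in reliability theory [8], and restart arguments for NBU passage times appear in Marshall and Shaked [9]. That monotone, translation-equivariant maps are nonexpansive is due to Crandall and Tartar [10]. Proposition 3 follows the pattern of the Ottaviani and Hoffmann-Jørgensen inequalities for independent sums [11], [12]. Proposition 4 uses the martingale John–Nirenberg argument [13]. The Appendix is a version of the path-crossing argument of percolation theory [14]. The step that makes these tools apply to lossy networks is Lemma 2, which uncovers the past one slot of work at a time.

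## III. System model

Time is slotted. In each slot a task arrives with probability $\lambda\in(0,1)$, independently of everything else. It is rejected if the system had no room at the start of that slot.

The admitted tasks are numbered by $n\in\mathbb Z$. Task $n$ consists of the *operations* $(n,0),(n,1),\dots,(n,K)$. Operation $(n,0)$ is its admission, and the others are services, such as transmissions and computations. The words *before* and *after*, applied to operations, refer to the lexicographic order.

Operation $x$ starts at time $F_x$, lasts $w_x$ slots and is completed at time

$$T_x=F_x+w_x. \tag{1}$$

Thus $F_{n,0}$ is the time at which there is room for task $n$, and $w_{n,0}$ is the wait for the next arrival. The system is a *max–min network* if the following conditions hold.

- **(A1)** $F_x=F_x(T)$ is a finite expression formed by maxima and minima of completion times of operations before $x$. The expressions are invariant under shifts of the task number.
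- **(A2)** There is a finite capacity $B$ such that, whatever the durations,
$$F_{n,0}\ge T_{n-1,0},\qquad F_{n,j}\ge T_{n,0}\ \ (j\ge1),\qquad F_{n,0}\ge T_{n-B,j}\ \ (j\ge 0).$$
- **(A3)** The durations $\omega=(w_x)$ are independent, and $w_{n,j}$ is distributed as $S_j$. Here $S_0$ is geometric on $\{1,2,\dots\}$ with mean $1/\lambda$. The service times $S_1,\dots,S_K$ are nonnegative integers with finite means.

The main example is the *tandem line* with buffer sizes $N_1,\dots,N_K\ge1$, each counting the task in service. A server starts a task as soon as it has one and the next buffer has room:

$$F_{n,j}=\max\{T_{n-1,j},\;T_{n,j-1},\;T_{n-N_{j+1},\,j+1}\}. \tag{2}$$

Terms whose stage index lies outside $\{0,\dots,K\}$ are omitted, and $B=N_1+\dots+N_K$. For $K=2$, the stages are the transmitter and the edge server.

Other mechanisms also fit (A1). A window adds one more term to a maximum, and the latency of an acknowledgement is an extra operation. A join is a maximum, and the first of several replicas is a minimum. A pool of $c$ servers that takes tasks in order waits for the $c$-th largest earlier completion time at that stage, which is a max–min expression.

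The *schedule* seen at the admission of task $n$ is the vector

$$X_n=\big((T_{n-i,j}-T_{n,0})^+:\ 0\le i<B,\ 0\le j\le K\big).$$

Its largest entry $D_n$ is the *delay* of task $n$. By (A2), this is the time from admission until all operations of task $n$ and of all earlier tasks are complete. In a tandem line it is the usual end-to-end delay $T_{n,K}-T_{n,0}$.

Since $T_{n,0}$ does not depend on the service times of task $n$,

$$D_n\text{ is nondecreasing in }w_{n,1},\dots,w_{n,K}. \tag{3}$$

Finally, $P_{off}$ denotes the long-run fraction of arrivals that are admitted, and $\operatorname{osc}z=\max z-\min z$ for a vector $z$.

## IV. Bounds on the random delay characteristics

### A. The steady state

First consider arrays of durations that vanish before some task, and set $T=0$ there. This describes a system that starts empty. For $x=(n,j)$, let $Y^x$ be the vector of the numbers

$$Y_y=(T_y-T_{n,0})^+$$

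over all operations $y$ up to and including $x$. It consists of entries of $X_n$ and zeros, and its entry at $(n,0)$ is zero.

**Lemma 1.** *Let $x=(n,j)$ with $n\le0$. If $\omega$ and $\omega'$ agree after $x$, then*

$$|D_0(\omega)-D_0(\omega')|\le\operatorname{osc}\big(Y^x(\omega)-Y^x(\omega')\big).$$

*If the two vectors $Y^x$ are equal, so are the two schedules $X_0$. Moreover, $D_0$ is 1-Lipschitz in each single duration.*

*Proof.* Define $Y_y$ by the same formula for all $y$. A max–min expression commutes with the nondecreasing map $z\mapsto(z-T_{n,0})^+$. For $y$ after $x$ we have $F_y\ge T_{n,0}$ by (A2), and therefore $Y_y=w_y+F_y(Y)$.

Suppose that $a\le Y_y(\omega)-Y_y(\omega')\le b$ for all $y$ up to $x$. Each $F_y$ is monotone and commutes with the addition of a constant, so by induction these bounds hold for all $y$. Now $D_0=\max_yY_y-Y_{0,0}$, with the maximum taken over tasks up to $0$, and the entries of $X_0$ are $(Y_y-Y_{0,0})^+$. This proves the first two claims.

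For the last claim, change only $w_x$, by $\delta$. All entries of $Y^x$ then move in the same direction, by at most $|\delta|$. ∎

By (A2), all admissions up to task $n$, and all operations of tasks up to $n-B$, are complete at time $T_{n,0}$. Every other operation starts no later than the largest completion time before it. Hence

$$D_n\le\sum_{i=0}^{B-1}\sum_{j=1}^K w_{n-i,j}. \tag{4}$$

If $w_{n+1,0}$ is at least the right-hand side of (4), then $Y^{(n+1,0)}=0$, however the system was started. Since $S_0$ is unbounded, this almost surely happens for infinitely many negative $n$.

By Lemma 1, the schedule $X_0$ of the system started empty at task $-k$ is therefore constant for all large $k$. This limit, taken at every task, defines the steady state. We write $D=D_0$, which is integrable by (4). Lemma 1 passes to the limit.

### B. Uncovering the past

Visit the operations in the reverse order $(0,K),\dots,(0,0),(-1,K),\dots$ Suppose that $a$ slots of the current operation $x$ have been uncovered, starting from $a=0$. Ask whether $w_x>a$. If so, uncover one more slot. Otherwise, move to the next operation.

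Let $\mathcal F_t$ be generated by the first $t$ answers. Let $\omega^t$ be the array of slots uncovered so far, with zeros elsewhere. Put

$$Z_t=D_0(\omega^t),\qquad Z^*=\sup_{t\ge0} Z_t.$$

Then $Z_0=0$. For all large $k$, we have $Z_t=D$ at the step at which exactly the tasks $-k,\dots,0$ have been uncovered. In particular, $D\le Z^*$.

**Lemma 2.** *Suppose that $S_1,\dots,S_K$ are NBU, and fix an integer $s\ge0$. On the event $\{Z^*>s\}$ one can construct a pair $(\hat Z^*,\hat D)$ whose conditional law is the law of $(Z^*,D)$, and such that*

$$Z^*\le s+\hat Z^*,\qquad D\ge s+1-\hat D. \tag{5}$$

*In particular, for all integers $s,s'\ge 0$,*

$$P\{Z^*>s+s'\}\le P\{Z^*>s\}\,P\{Z^*>s'\}. \tag{6}$$

*Proof.* Let $\tau$ be the first $t$ with $Z_t>s$, and condition on $\mathcal F_\tau$. The array changed at step $\tau$, so the last answer was "$w_x>a$" for some $x=(n,j)$ and some $a$. If $j$ were $0$, then $Y^x$ would vanish for both $\omega^{\tau-1}$ and $\omega^\tau$, and Lemma 1 would give $Z_\tau=Z_{\tau-1}$. Hence $j\ge1$.

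Let $\xi$ be either $\omega^{\tau-1}$ or $\omega^\tau$, and let $\zeta\ge\xi$ be an array that agrees with $\xi$ after $x$. Since $\xi$ vanishes before $x$, the vector $Y^x(\xi)$ is zero except for the entry $\xi_x$ at $x$. It follows that

$$Y^x(\zeta)-Y^x(\xi)=Y^x(\zeta-\xi).$$

The entries on the right lie between $0$ and $D_n(\zeta-\xi)$. Lemma 1 gives

$$|D_0(\zeta)-D_0(\xi)|\le D_n(\zeta-\xi). \tag{7}$$

In words, the effect of the work that is still hidden is at most the delay that this work would produce on its own.

Given $\mathcal F_\tau$, the durations before $x$ are independent and have their original laws. The residual $w_x-a$ is independent of them. By the NBU property, it is stochastically at most $S_j$. We can thus build an array $\hat\omega$ on the tasks up to $n$ as follows:

- before $x$, it equals $\omega$;
- at $x$, it is a copy of $S_j$ that is at least $w_x-a$ and is independent of the earlier durations;
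- after $x$, it consists of fresh independent service times.

After its task numbers are shifted by $-n$, this array has the original law, conditionally on $\mathcal F_\tau$. Let $\hat Z^*$ and $\hat D$ be the corresponding variables.

For $t\ge\tau$, some stage of the uncovering of $\hat\omega$ agrees with $\omega^t-\omega^{\tau-1}$ before $x$ and dominates it on the rest of task $n$. By (7) and (3),

$$Z_t\le Z_{\tau-1}+D_n(\omega^t-\omega^{\tau-1})\le s+\hat Z^*.$$

For $t<\tau$ we have $Z_t\le s$, so the first inequality in (5) holds. Similarly,

$$D\ge Z_\tau-D_n(\omega-\omega^\tau)\ge s+1-\hat D.$$

Inequality (6) follows from the first inequality in (5). ∎

### C. Tandem lines

**Proposition 1.** *Consider a tandem line (2) with Bernoulli arrivals and independent NBU service times. For every number of stages, all finite buffer sizes and every $\lambda\in(0,1)$, the steady-state delay is NBU:*

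$$W_{s+s'}\le W_sW_{s'},\qquad s,s'=0,1,2,\dots \tag{8}$$

*Proof.* By Lemma 3 in the Appendix, $Z_t$ is nondecreasing in a tandem line. It equals $D$ for arbitrarily large $t$, so $Z^*=D$. Now apply (6). ∎

**Proposition 2.** *In the setting of Proposition 1, suppose that the service times are at least one slot, and write $m=D_{ave}$. Then $D$ is smaller in the convex order than a geometric variable on $\{1,2,\dots\}$ with mean $m$. Moreover,*

$$D_{sd}^2\le m(m-1),\qquad W_d\le e^{1-d/m}\quad(d\ge0), \tag{9}$$

$$\frac1{P_{off}}-1\le\lambda m\left(\frac{\lambda(m-1)}{1+\lambda(m-1)}\right)^{N_1-1}. \tag{10}$$

*Proof.* Let $g(s)=E(D-s)^+$. Summing (8) over $s'$ gives $g(s)\le mW_s$ for integers $s\ge0$. Since $g(s+1)=g(s)-W_s$, we obtain

$$g(s)\le m(1-1/m)^s,\qquad s=0,1,2,\dots \tag{11}$$

The right-hand side is the same function for the geometric variable. The means agree, so the convex order and the variance bound follow.

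The inequality $g(s)\le mW_s$ extends to real $s\ge0$, because $g$ is nonincreasing and $W_s=W_{\lfloor s\rfloor}$. Since $g'(s)=-W_s$ almost everywhere, $g(s)\le me^{-s/m}$. For $d\ge m$ this gives $W_d\le g(d-m)/m\le e^{1-d/m}$. For $d<m$ the bound is trivial.

Finally, the time for which the entrance is closed before task $n$ is $I=(T_{n-N_1,1}-T_{n-1,0})^+$. The mean time between admissions is $EI+1/\lambda$, so $1/P_{off}=1+\lambda EI$. Let $\Gamma$ be the sum of the $N_1-1$ durations $w_{i,0}$ with $n-N_1<i<n$. Then $I\le(D_{n-N_1}-\Gamma)^+$, and $\Gamma$ is independent of $D_{n-N_1}$. By (11),

$$EI\le m\,E\big[(1-1/m)^\Gamma\big].$$

Evaluating the generating function of the geometric durations gives (10). ∎

**Remark 1.** Among all these lines with a given average delay, a single memoryless stage is therefore the worst case for every convex delay cost. Neither blocking nor rejection can produce a more variable delay.

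### D. General max–min networks

In a general network $Z_t$ may decrease. The second inequality in (5) takes the place of monotonicity.

**Proposition 3.** *In every max–min network (A1)–(A3) with NBU service times and $D_{ave}>0$,*

$$W_d\le\exp\left(1-\frac{d}{(1+e)D_{ave}}\right)\quad(d\ge0),\qquad D_{sd}\le9D_{ave}. \tag{12}$$

*For all integers $d\ge0$ and $k\ge1$ with $W_d<1$,*

$$W_{2kd}\le\left(\frac{W_d}{1-W_d}\right)^k. \tag{13}$$

*Proof.* Write $m=D_{ave}$ and $p(s)=P\{Z^*>s\}$. Since $D\le Z^*$, inequality (6) gives $W_{ks}\le p(s)^k$. By (5),

$$m\ge E[D;\,Z^*>s]\ge(s+1-m)\,p(s).$$

Let $c=(1+e)m$ and $s=\lfloor c\rfloor$. Then $p(s)\le1/e$, and taking $k=\lfloor d/c\rfloor$ proves the tail bound. Integrating it gives $ED^2\le5c^2<81m^2$.

By (5) again, the event $\{Z^*>2d,\ \hat D\le d\}$ implies $D>d$. Thus $p(2d)(1-W_d)\le W_d$, which gives (13). ∎

### E. Two-sided bounds for general service times

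An on-time service needs the delay to stay near its average. Define

$$J=E\operatorname{osc}(X-X'),\qquad r=\max_{0\le j\le K}\ \sup_{a}E[S_j-a\mid S_j>a].$$

Here $X$ and $X'$ are independent steady-state schedules, and $a$ ranges over the nonnegative integers with $P\{S_j>a\}>0$.

The number $J$ is the average discrepancy between two independent schedules. It is at most $2D_{ave}$ and can be much smaller. For NBU service times, $r$ is the largest of $1/\lambda$ and the mean service times. For discrete phase-type service times, $r$ is finite, since a mean residual time is at most the largest mean absorption time from a phase.

**Proposition 4.** *In every max–min network (A1)–(A3) with $r<\infty$,*

$$P\{|D-D_{ave}|>d\}\le\exp\left(1-\frac{d}{3J+7r}\right),\qquad d\ge0. \tag{14}$$

*Proof.* The martingale $M_t=E[D\mid\mathcal F_t]$ starts at $D_{ave}$ and converges almost surely to $D$. We first show that

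$$E\big[|D-M_t|\,\big|\,\mathcal F_t\big]\le J+2r,\qquad |M_{t+1}-M_t|\le r. \tag{15}$$

Let $x$ be the current operation, with $a$ slots uncovered. Let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathcal F_t$. The two arrays agree after $x$, and we pass from one to the other in two steps.

First replace the durations before $x$. By Lemma 1, $D$ changes by at most $\operatorname{osc}(Y^y(\omega)-Y^y(\omega'))$, where $y$ is the operation just before $x$. These two vectors depend only on unconditioned durations. They are distributed as corresponding subvectors of $X$ and $X'$, padded with zeros, so the expected change is at most $J$.

Next replace $w_x$. This changes $D$ by at most $|w_x-w'_x|$, whose conditional mean is at most $2r$. Jensen's inequality now gives the first bound in (15).

For the second bound, suppose that both answers to the next question are possible. Couple the two cases by using the same durations before $x$. By the Lipschitz property, the two possible values of $M_{t+1}$ differ by at most $E[w_x-a\mid w_x>a]\le r$. The value $M_t$ lies between them.

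Put $h=e(J+2r)$ and $\tau_0=0$. Let $\tau_k$ be the first $t>\tau_{k-1}$ with $|M_t-M_{\tau_{k-1}}|>h$. Doob's maximal inequality and (15) give

$$P\{\tau_k<\infty\mid\mathcal F_{\tau_{k-1}}\}\le1/e\qquad\text{on }\{\tau_{k-1}<\infty\}.$$

Hence $P\{\tau_k<\infty\}\le e^{-k}$. If $\tau_k=\infty$, the bound on the jumps shows that $|D-D_{ave}|\le k(h+r)$. Since $h+r\le3J+7r$, inequality (14) follows. ∎

**Remark 2.** Since $J\le2D_{ave}$, inequality (14) also holds with the scale $6D_{ave}+7r$. Thus the average delay still controls the tail without the NBU assumption, once the time scale $r$ of the individual durations is added.

## V. Examples

### A. Tightness of the bounds

Take a tandem line with $K=1$ and $N_1=1$, so that $D=S_1$. Every NBU law is then a delay law, and the conclusion of Proposition 1 cannot be strengthened under its hypotheses. If $S_1$ is geometric, equality holds in (8), in the variance bound of (9), and in (10). Also $W_d=(1-1/m)^d$, so the coefficient of $d/m$ in (9) is optimal as $m\to\infty$.

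To compare Propositions 3 and 4, take $K$ stages with the same fixed geometric law and an end-to-end window of one task. That is, $F_{n,0}=T_{n-1,K}$ and $F_{n,j}=T_{n,j-1}$ for $j\ge1$. The schedule consists of the partial sums of the service times, and Doob's $L^2$ inequality gives $J\le4\sqrt2\,D_{sd}$. For fixed $\lambda$, the scale in (14) is of order $\sqrt K$, as is the jitter, whereas $D_{ave}$ is of order $K$.

### B. The effect of pause timers

In [1], a transmitter that finds the computation buffer full pauses, and looks again only when the pause expires. This rule violates (A1). We show that it also destroys the conclusions, even if the pause length is included in the time scale.

**Proposition 5.** *For every even $N\ge2$ there are an integer $\eta$ and a two-stage line with pause timers that has the following properties. Its buffer sizes are $N_1=N$ and $N_2=1$. Its arrivals are Bernoulli with $1/\lambda\le\eta$. Its transmission, computation and pause times are deterministic and at most $\eta$. Its long-run delay satisfies*

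$$D_{ave}\le3\eta,\qquad P\{D\ge N\eta/2\}\ge\frac1{2N}.$$

*Proof.* Let $\eta=2N^2\,16^N$ and $\lambda=2/\eta$. Transmission is instantaneous and a pause lasts $\eta$ slots. A computation lasts $c\in\{1,\dots,\eta\}$ slots, with $c$ chosen below. Since $c\le\eta$, no task needs more than one pause.

Say that task $n$ starts a *cycle* if $T_{n,0}>T_{n-1,1}$. This gap is then geometric, so the task is paused with probability $q=1-(1-\lambda)^{c-1}$. If it is not paused, the cycle contains only this task.

A task that does not start a cycle reaches the transmitter just as its predecessor begins computation, so it is always paused. A cycle that starts with a pause is therefore a busy period of a single-server queue with capacity $N$ and service time $\eta$. In that queue, the numbers of tasks left behind by successive departures satisfy

$$L'=\min\{\max\{L,1\}+A,\;N\}-1,\qquad A\sim\operatorname{Bin}(\eta,2/\eta).$$

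Let $b$ be the mean number of tasks in a busy period; it does not depend on $c$. We have $P\{A=0\}\ge1/16$, and $N$ consecutive zeros end the busy period. Hence $b\le N16^N$.

The cycles are independent and identically distributed, so the long-run fraction of paused tasks is

$$f=\frac{qb}{1-q+qb}.$$

This is $0$ at $c=1$ and exceeds $1/2$ at $c=\eta$. Increasing $c$ by one raises it by at most $b\lambda\le1/N$. We can therefore choose $c$ so that $1/N\le f\le2/N$. A paused task spends at most $N\eta$ slots in the first buffer, so $D_{ave}\le c+fN\eta\le3\eta$.

Let $\pi$ be the stationary law of $L$ on $\{0,\dots,N-1\}$. Balancing the flow between $\{L\le k\}$ and $\{L>k\}$ gives

$$\pi_{k+1}P\{A=0\}\ge\pi_kP\{A\ge2\},\qquad 0\le k\le N-2.$$

Here $P\{A=0\}\le e^{-2}$ and $P\{A=1\}\le2e^{-3/2}$, so $P\{A\ge2\}>P\{A=0\}$. Thus $\pi_k$ is increasing, and at least half of the paused tasks leave $N/2$ or more tasks behind.

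Count an arrival as preceding a departure in the same slot. By level crossing, the same fraction of paused tasks find $N/2$ or more tasks ahead of them. A task that finds $k$ tasks ahead waits through at least $k$ full pauses, including its own. Therefore $P\{D\ge N\eta/2\}\ge f/2\ge1/(2N)$. ∎

Markov's inequality bounds the same probability by $6/N$, so here it is tight within a factor of $12$. Also $D_{sd}^2\ge(N/8-9)\eta^2$, so the ratio of jitter to average delay is unbounded.

## VI. Discussion

The results turn moderate measurements into guarantees on rare events. In a tandem line satisfying Proposition 1, a violation probability of $10^{-3}$ at 5 ms implies one of at most $10^{-9}$ at 15 ms. An average delay of 1 ms implies the same guarantee at 22 ms. Neither statement requires the number of stages, the buffer sizes or a fitted service law. This is one way to combine a model with data, as proposed in [1].

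For resource allocation in such a line, any allocation that achieves $D_{ave}\le d/\ln(e/\varepsilon)$ also achieves $W_d\le\varepsilon$. Methods designed for the average delay can therefore enforce a deadline constraint. The condition is conservative when the delay is concentrated, and Proposition 4 is meant for that case.

Proposition 5 shows that the flow-control rule matters. With timers, a rare blocking event can start a long congested period that the average hardly registers. A full distributional analysis such as that of [1] is then needed.

Two limits of our results should be noted. The positive results do not cover the correlated Markovian arrivals of [1]. The counterexample has $N_1>N_2$, whereas [1] concentrates on $N_1<N_2$.

## VII. Conclusion and future directions

For Bernoulli arrivals with rejection, independent NBU service times and immediate resumption, we proved that the delay of every finite-buffer tandem line is NBU. Under the same assumptions, the average delay bounds the delay tail of every finite-capacity max–min network, with a universal constant. A two-sided bound holds for arbitrary phase-type service times, and pause timers can invalidate all of these bounds.

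Three questions remain open. The first is whether the factor $1+e$ in (12) can be removed. The second is whether, for tandem lines, $J$ in (14) can be replaced by a constant multiple of $D_{sd}$. The third is whether comparable bounds hold for Markovian arrivals with rejection.

## Appendix: Monotonicity of the uncovering in a tandem line

Draw an arc to each operation from each operation that appears in its maximum (2). Let $\preceq$ be the resulting partial order. Call $j$ the *column* of $(n,j)$. The order has three properties:

- each column is totally ordered;
- an arc changes the column by at most one;
- $(n,j)\preceq(n',j')$ whenever $n\le n'$ and $j\le j'$.

For a set $\alpha$ of operations, write $w(\alpha)=\sum_{y\in\alpha}w_y$. Consider a system that starts empty. Since the durations are nonnegative, $T_y$ is the largest weight of a chain whose elements are all $\preceq y$. Call such a chain *optimal for $y$*.

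**Lemma 3.** *In a tandem line, let $x=(n,j)$ with $n\le0$, and suppose that all durations before $x$ are zero. Then increasing $w_x$ by one does not decrease $D_0$.*

*Proof.* Put $u=(0,K)$ and $v=(0,0)$, so that $D_0=T_u-T_v$. Each of $T_u$ and $T_v$ increases by one if $x$ lies in a chain that is optimal for it, and is unchanged otherwise. It suffices to show that if $x$ lies in a chain optimal for $v$, then it lies in a chain optimal for $u$.

Let $\beta$ be optimal for $v$ and contain both $x$ and $v$. Let $\alpha$ be optimal for $u$. After deleting elements of zero weight, we may assume that $\alpha$ has no operation before $x$.

We need the following observation.

(∗) An operation $y$ cannot be incomparable with two comparable operations $z,z'$ whose columns lie on opposite sides of the column of $y$.

Indeed, suppose that $z\preceq z'$. A directed path from $z$ to $z'$ meets the column of $y$ at some operation $y'$. If $y\preceq y'$, then $y\preceq z'$. Otherwise $z\preceq y'\preceq y$.

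Call an element of $\alpha$ or $\beta$ *left* if it is incomparable with some element of the other chain that lies in a higher column. No element of $\alpha\cap\beta$ is left. Define

$$\mathcal L=\{\text{left elements}\}\cup(\alpha\cap\beta),\qquad \mathcal R=(\alpha\cup\beta)\setminus\{\text{left elements}\}.$$

Then

$$w(\mathcal L)+w(\mathcal R)=w(\alpha)+w(\beta)=T_u+T_v. \tag{16}$$

We verify four facts.

1. *$\mathcal R$ is a chain below $u$.* Two incomparable elements of $\alpha\cup\beta$ belong to different chains and to different columns. The one in the lower column is left, so it is not in $\mathcal R$. All operations of tasks up to $0$ are $\preceq u$.
2. *$\mathcal L$ is a chain.* Elements of $\alpha\cap\beta$ are comparable with all of $\alpha\cup\beta$. If two left elements were incomparable, the one in the higher column would be incomparable with elements of the other chain on both sides of its column. This contradicts (∗).
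3. *$\mathcal L$ lies below $v$.* This is clear for elements of $\beta$. Let $y\in\alpha$ be left. We cannot have $v\preceq y$, because $y$ would then be comparable with all of $\beta$. Nor can $y$ be incomparable with $v$, by (∗), because $v\in\beta$ lies in column $0$. Hence $y\preceq v$.
4. *$x\in\mathcal R$.* An element of $\alpha$ in a column higher than $j$ has task number at least $n$, so it is $\succeq x$. Thus $x$ is not left.

The first three facts give $w(\mathcal R)\le T_u$ and $w(\mathcal L)\le T_v$. By (16), both are equalities. Hence $\mathcal R$ is optimal for $u$, and it contains $x$. ∎
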